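# LOCAL OPTIMA AND THE SMOOTHED COMPLEXITY OF THE PRIMAL ALGORITHM FOR INDEPENDENT ASSIGNMENTS

Claude

*Autonomous unpublished manuscript*

### Abstract

Fujishige's algorithm for the independent assignment problem repeatedly cancels a negative cycle with the fewest arcs. We estimate its number of iterations, maximized over starting solutions and choices among tied cycles. This number is exponential in the worst case. For independent random weights with densities at most $\phi$ on $[0,1]$, its expectation is at most $\phi\,m^{O(\sqrt r)}$ for arbitrary matroids, where $m$ is the number of arcs and $r$ the size of a solution. For the ordinary assignment problem on $n+n$ vertices the expectation is at most $\phi\exp(O(n^{1/3}\log^{7/3}n))$, and the exponent $1/3$ is best possible. The main tool is a local form of the negative-cycle criterion: the assignments that no exchange of at most $k$ arcs improves have only $\exp(O((n/k)\log^5n))$ different weights. A weaker bound of this kind is proved for arbitrary matroids.

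### 1. Introduction

The independent assignment problem of M. Iri and N. Tomizawa [9] asks for a lightest maximum matching, in a bipartite graph, whose end-vertices are independent in two given matroids. S. Fujishige [7] characterized its optimal solutions by the absence of negative cycles in an auxiliary graph. This led him to a matroidal version of M. Klein's primal method [10]. Cancelling an arbitrary negative cycle may destroy independence, so his algorithm takes one with the fewest arcs. He left its complexity open, and noted that the same difficulty arises for ordinary assignments [7, Remark 3].

Later work obtained polynomial primal algorithms by changing the rule to one based on minimum-mean or minimum-ratio cycles [8,15,19]. The minimum-mean rule for flows has also been studied under random perturbations [3]. These analyses do not apply to the original rule, under which the cancelled cycle may gain arbitrarily little compared with the best cycle. That rule is also the natural one in local search, where a larger exchange is tried only when all smaller ones fail.

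We analyze the original rule, in the worst case and in the smoothed sense of D. Spielman and S.-H. Teng [18]. The start and the choices among tied cycles are adversarial throughout, and may depend on the weights. Theorems 6.1 and 6.2 give the following numbers of iterations.

| Problem | Weights | Iterations |
|---|---|---|
| ordinary, suitable graphs | worst case | at least $2^{n/2}$ |
| arbitrary matroids | independent, densities $\le\phi$ on $[0,1]$ | at most $\phi\,m^{O(\sqrt r)}$ in expectation |
| ordinary | independent, densities $\le\phi$ on $[0,1]$ | at most $\phi\exp(O(n^{1/3}\log^{7/3}n))$ in expectation |
| ordinary, suitable graphs | independent, uniform on $[0,1]$ | at least $\exp(\Omega(n^{1/3}))$ with high probability |

The third line rests on Theorem 5.1, which holds for all real weights. Fujishige's criterion says that the solutions without negative cycles all have the same weight. Theorem 5.1 says that the solutions without *short* negative cycles have few different weights. For ordinary assignments its exponent is optimal up to logarithmic factors. For arbitrary matroids the bound is subexponential in $m$ once exchanges of size $m^{1/2+\varepsilon}$ are admitted.

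Several tools come from earlier work. Section 4 uses weight splitting [6] and region growing [11,17]. It also uses the observation, familiar from shortest-path algorithms [2], that a very negative path has no cheap return. Section 6 combines a rank argument, as used for the maximum-cut problem [4], with the method of conditioning on all but a few weights [1,14]. The lower bound for random weights uses G. Lueker's theorem on subset sums [12]. It is in the spirit of L. Michel and A. Scott's superpolynomial smoothed bound for the 3-FLIP algorithm [13].

### 2. Definitions and Preliminary Lemmas

Standard facts on matroids may be found in [16]. Logarithms are to base 2, and $p(X)=\sum_{e\in X}p(e)$.

A base $B$ of a matroid $M$ is *$p$-minimum* if it minimizes $p(B)$. This holds if and only if $p(u)\le p(v)$ whenever $B-u+v$ is a base. It also holds if and only if $B\cap X$ spans $X$ for every level set $X=\{e\mid p(e)\le a\}$. In particular, a $p$-minimum base is $\lfloor p+\theta\rfloor$-minimum for every constant $\theta$.

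For a chain $\emptyset=X_0\subset X_1\subset\dots\subset X_l=E$, where $E$ is the ground set, put
$$M^*=\bigoplus_{j}\,(M|X_j)/X_{j-1}.\tag{2.1}$$
If the chain consists of the level sets of $h$, then the bases of $M^*$ are the $h$-minimum bases of $M$.

**Lemma 2.1:** Let $B$ be a $p$-minimum base of $M$. For any chain, put $d_j=\operatorname{rank}X_j-|B\cap X_j|$. Then $M^*$ has a $p$-minimum base $B^*$ with $|B\triangle B^*|\le2\sum_jd_j$.

(Proof) Order $E$ by $p$, putting elements of $B$ first among ties. Let $Y=X_j-X_{j-1}$. For $J\subseteq E-Y$, let $g(J)$ be the greedy base of $(M/J)|Y$. Enlarging $J$ can only shrink $g(J)$. We have $g(B-Y)=B\cap Y$, and we define $B^*\cap Y=g(X_{j-1})$.

Both sets lie in $g(B\cap X_{j-1})$, which has at most $\operatorname{rank}X_j-|B\cap X_{j-1}|$ elements. This number exceeds $|B\cap Y|$ by $d_j$ and $|B^*\cap Y|$ by $d_{j-1}$. Hence $|(B\triangle B^*)\cap Y|\le d_j+d_{j-1}$. Summing over $j$ gives the claim. Q.E.D.

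The next lemma turns approximate minimality into exact minimality, although each base has its own objective function. It is needed only for part (II) of Theorem 5.1.

**Lemma 2.2:** Let $\mathcal F$ be a nonempty, linearly ordered family of bases of a matroid $M$ on a set $E$ of $\mu\ge2$ elements, and let $\delta\ge1$. Suppose that each $B\in\mathcal F$ is $p_B$-minimum for some function $p_B$, and that
$$p_B(B')-p_B(B)\le\delta\quad\text{whenever $B'$ precedes $B$.}$$
Then there are $\mathcal F'\subseteq\mathcal F$, $B\in\mathcal F'$ and $\theta\in[0,1)$ such that every member of $\mathcal F'$ is $\lfloor p_B+\theta\rfloor$-minimum, and
$$\log(|\mathcal F|/|\mathcal F'|)=O(\sqrt{\delta\mu}\,\log^{3/2}\mu).$$

(Proof) We maintain a subfamily $\mathcal F'$, a set $E'\subseteq E$, a partition $\mathcal P$ of $E'$, and a matroid $N$ on $E'$ that is a direct sum over the classes of $\mathcal P$. They satisfy two conditions:

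(i) the members of $\mathcal F'$ agree outside $E'$;

(ii) for each $B\in\mathcal F'$, the set $B\cap E'$ is a $p_B$-minimum base of $N$.

Initially $\mathcal F'=\mathcal F$, $N=M$ and $\mathcal P=\{E\}$. Put $a=\sqrt{\delta\mu\log\mu}$. Call $B$ *settled* if, for some $\theta$ and some $Y\subseteq E'$ with $|Y|\le a$, the function $\lfloor p_B+\theta\rfloor$ is constant on $P-Y$ for each $P\in\mathcal P$.

Suppose first that at least half of the members are settled. Group them by $(Y,B\cap Y)$ and keep a largest group. This loses a factor of at most $2(2\mu+1)^a$. The remaining members agree outside $E'-Y$, and by (ii) they have equally many elements in each $P-Y$. So for any remaining $B$, with its $\theta$, the function $\lfloor p_B+\theta\rfloor$ has the same total on all of them. Since $B$ minimizes it over the bases of $M$, so do the others, and we stop.

Otherwise discard the settled members, and let $B_0$ be the last remaining one. Put $h=\lfloor p_{B_0}+\theta\rfloor$ with $\theta$ uniform in $[0,1)$. For each remaining $B$, the number $h(B)-h(B_0)$ is nonnegative and has mean at most $\delta$. Fix $\theta$ so that it is at most $2\delta$ for at least half of them, and keep these.

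By (i) and (ii), $h(B)-h(B_0)$ is the sum of $\operatorname{rank}_NX-|B\cap X|$ over the level sets $X$ of $h$ in $E'$, one for each integer level. Form $N^*$ from this chain. Lemma 2.1 gives a $p_B$-minimum base $B^*$ of $N^*$ that differs from $B\cap E'$ in at most $4\delta$ elements.

Group the members by the sets $T=B^*-B$ and $T'=(B\cap E')-B^*$, and keep a largest group. Replace $N$ by $N^*$ with $T$ contracted and $T'$ deleted. Refine $\mathcal P$ by the values of $h$, and remove $T\cup T'$ from it and from $E'$. Then (i) and (ii) hold again, and the round has lost a factor of at most $4(2\mu+1)^{4\delta}$.

As $B_0$ was not settled, the refinement puts more than $a$ elements into classes of at most half their former size. Thus $\sum_P|P|\log|P|$ falls by more than $a$, and there are at most $\mu\log\mu/a$ rounds. The logarithm of the total loss is $O(a\log\mu)$. Q.E.D.

### 3. Formulation of the Problem

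Let $G$ be a bipartite graph with vertex sets $V_1,V_2$, arc set $A\subseteq V_1\times V_2$ and real weights $w$. We assume that $m=|A|\ge2$ and that no vertex is isolated. A matroid is given on each $V_i$. A matching $B$ is *independent* if, for $i=1,2$, its set $\partial_iB$ of ends in $V_i$ is independent. Let $r$ be the largest size of an independent matching. Those of size $r$ will be called *solutions*. In the *ordinary* problem, $|V_1|=|V_2|=r=n$, so the solutions are the perfect matchings.

The solutions are the common bases of two matroids $M_1,M_2$ on $A$. A set of at most $r$ arcs is independent in $M_i$ if its ends in $V_i$ are distinct and independent. For any two matroids, we call a common base $B$ *$k$-optimal* if no common base $B'$ with $|B-B'|\le k$ is lighter.

Fujishige's graph $\bar G_B$ has vertex set $V_1\cup V_2\cup\{o_1,o_2\}$. It contains the arcs of $A-B$ with lengths $w$, and the reversed arcs of $B$ with lengths $-w$. It also has the following arcs of length zero:

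- $(u,v)$, if $u\in\partial_1B$, the vertex $v\in V_1-\partial_1B$ is spanned by $\partial_1B$, and $\partial_1B-u+v$ is independent;
- $(u,o_1)$ for $u\in\partial_1B$, and $(o_1,v)$ for $v\in V_1$ not spanned by $\partial_1B$;
- the corresponding arcs for $V_2$ and $o_2$, with directions reversed.

Cycles are always elementary. A vertex of $V_1-\partial_1B$ can be entered only from $\partial_1B+o_1$, and a vertex of $V_2-\partial_2B$ can be left only towards $\partial_2B+o_2$. So a cycle has at most $4r+4$ arcs.

An *iteration* takes a negative cycle of $\bar G_B$ with the fewest arcs, adds its arcs of $A-B$ to $B$, and removes from $B$ the arcs that it traverses backwards. Let $I(w)$ be the largest possible number of iterations, over all starting solutions and all such choices of cycles.

The two halves of the proof of [7, Theorem 5.1] establish the following facts.

(F1) Cancelling any negative cycle with the fewest arcs gives a solution. The weight changes by the length of the cycle.

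(F2) If a solution $B'$ is lighter than $B$, then $\bar G_B$ has a negative cycle that visits only $o_1$, $o_2$ and ends of arcs of $B\triangle B'$.

By (F2),
$$\text{if an iteration at $B$ uses more than $4k+2$ arcs, then $B$ is $k$-optimal.}\tag{3.1}$$

We call the weights *$\phi$-smooth* if they are independent random variables in $[0,1]$ with densities at most $\phi$ (cf. [1]).

### 4. Auxiliary Graph associated with a Local Optimum

Let $B$ be a common base of two matroids $M_1,M_2$ on a set $E$ of at most $m$ elements, and put $L=\lceil\log m\rceil+1$. For $v\notin B$, let $C_i(v)$ be the set of $u\in B$ such that $B-u+v$ is a base of $M_i$.

We define a directed graph $H$ on the vertex set $B$. For each $v\notin B$, $u\in C_1(v)$ and $u'\in C_2(v)$, it has an arc $(u,u')$ with label $v$ and length $w(v)-w(u')$. This is the usual exchange graph with the vertices outside $B$ suppressed.

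If $B$ is $k$-optimal, then
$$\text{$H$ has no negative closed walk with at most $k$ arcs.}\tag{4.1}$$
Indeed, such a walk yields a negative cycle of the exchange graph through at most $k$ elements of $B$. Contract the elements of $B$ off this cycle and delete the other elements off it. The cycle survives, so the negative-cycle criterion ([7], in the form of [16, Section 41.3]) gives a lighter common base of the minors. This contradicts $k$-optimality.

**Lemma 4.1:** There are functions $p_1,p_2,s$ on $E$ with the following properties.

(a) $s\ge0$, $s$ vanishes outside $B$, and $p_1+p_2=w-s$.

(b) $B$ is $p_i$-minimum in $M_i$ for $i=1,2$. Thus each arc $(u,u')$ with label $v$ has a nonnegative *cost*
$$c=(p_1(v)-p_1(u))+(p_2(v)-p_2(u')).$$

(c) The support of $s$ is covered by vertex-disjoint cycles of $H$ whose arcs have cost zero.

(Proof) Add a loop of length zero at every vertex, and take a shortest cover of $B$ by disjoint cycles. By assignment duality there are $\alpha,\beta$ such that $\alpha(u)+\beta(u')$ is at most the length of each arc $(u,u')$, with equality on the cover.

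On $B$ put $p_1=\alpha$, $p_2=w+\beta$ and $s=-\alpha-\beta$. The added loops give $s\ge0$, with equality where they are used. For $u\in C_1(v)$ and $u'\in C_2(v)$ we have $p_1(u)+p_2(u')\le w(v)$. Hence $w(v)$ can be split as $p_1(v)+p_2(v)$ so that (b) holds. The cost of an arc equals the slack of its dual constraint, which gives (c). Q.E.D.

The length of a closed walk is its cost minus the sum of $s$ over its visits to vertices. Also, every common base $B'$ with $w(B')\le w(B)$ satisfies
$$0\le\sum_{i=1,2}\bigl(p_i(B')-p_i(B)\bigr)=w(B')-w(B)+s(B-B')\le s(B).\tag{4.2}$$

We now show that a local optimum which is not optimal contains two large, distant parts.

**Lemma 4.2:** Let $B$ be $k$-optimal but not optimal, where $k\ge2$. Let $q\ge2L$ be an integer, and put $\omega=k/(12Lq)$. Then there are $\tau>0$, a partition $B=B^0\cup R\cup B^1$ and a function $\psi:B\to[0,\omega]$, equal to $0$ on $B^0$ and to $\omega$ on $B^1$, such that
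$$\psi(u')-\psi(u)\le1+c/\tau\quad\text{for every arc $(u,u')$ of cost $c$,}\tag{4.3}$$
and such that $\sigma=\min(|B^0|,|B^1|)$ satisfies
$$\sigma\ge k/32,\qquad|R|\le2L\sigma/q,\qquad s(B)\le16L\sigma\tau.\tag{4.4}$$

(Proof) *Choice of the scale.* By (4.2), $s(B)>0$. Keep those cycles of Lemma 4.1(c) that meet the support of $s$. They are negative, so each has more than $k$ vertices. Put $\kappa=\lfloor k/2\rfloor$. For a vertex $u$ on them, let $u^+$ be the vertex $\kappa$ steps ahead, and let $\gamma(u)$ be the sum of $s$ over the $\kappa+1$ vertices from $u$ to $u^+$.

List these numbers as $\gamma_1\ge\gamma_2\ge\cdots$. Each is at most $s(B)$, and their sum is $(\kappa+1)s(B)$. So the terms of index greater than $(\kappa+1)/2$ carry at least half of the sum. Since $\sum_{i\le m}1/i\le L$, some $j>(\kappa+1)/2\ge k/4$ has
$$\gamma_j\ge(\kappa+1)\tau,\qquad\text{where }\tau=s(B)/(2jL).$$

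Let $d$ denote directed distance in $H$ when an arc of cost $c$ counts $1+c/\tau$. Each of the first $j$ vertices $u$ in the list satisfies
$$d(u^+,u)>\kappa.\tag{4.5}$$
Otherwise a return path with at most $\kappa$ arcs and cost at most $\kappa\tau$ would close a negative walk with at most $k$ arcs, contrary to (4.1).

*Two distant sets.* Put $\Delta=k/(12L)$, so that $L\Delta\le\kappa/4$. We claim that there are sets $S,S'\subseteq B$, each of size at least $j/8$, with $d(S,S')>\Delta$.

Suppose that for some $z$ both the out-ball and the in-ball of radius $\kappa/4$ have at least $j/8$ vertices. By (4.5), either at least $j/2$ vertices $u$ have $d(z,u)>\kappa/2$, or at least $j/2$ vertices $u^+$ have $d(u^+,z)>\kappa/2$. In the first case take the out-ball as $S$ and these vertices as $S'$. In the second take these vertices as $S$ and the in-ball as $S'$.

Otherwise every vertex has a direction in which its ball of radius $\kappa/4$ has fewer than $j/8$ vertices. Start with $U=B$. Choose $z\in U$, and consider its balls in that direction with radii $0,\Delta,\dots,L\Delta$, intersected with $U$. As $2^L>|B|$, one of these sets is at most twice as large as the preceding one. Remove it from $U$, and call the preceding one its *core*. Repeat until at least $j/2$ vertices have been removed.

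At that point $|U|\ge3j/8$. The cores have at least $j/4$ vertices in all, so those of one direction have at least $j/8$. The distance from an out-core to $U$, and from $U$ to an in-core, exceeds $\Delta$. This proves the claim.

*A thin layer.* Let $b(x)$ be the number of $u$ with $d(S,u)\le x$. For $0\le x\le\Delta=q\omega$, the ratio $b(x)/(|B|-b(x))$ lies between $1/m$ and $m$. So on one of the $q$ consecutive intervals $[x,x+\omega]$ it grows by a factor of at most $2^{2L/q}\le1+2L/q$. Put
$$B^0=\{u\mid d(S,u)\le x\},\qquad B^1=\{u\mid d(S,u)>x+\omega\},$$
and let $R$ be the rest. The growth factor equals $(1+|R|/|B^0|)(1+|R|/|B^1|)$, whence $|R|\le2L\sigma/q$. The other two inequalities of (4.4) follow from $\sigma\ge j/8$. Finally, let $\psi(u)$ be $d(S,u)-x$ truncated to $[0,\omega]$. Q.E.D.

### 5. A Fundamental Theorem

**Theorem 5.1:** Let the weights be arbitrary real numbers, and let $k\ge1$ be an integer.

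(I) In the ordinary problem, the number of different weights of $k$-optimal solutions is at most
$$\exp\bigl(O((n/k)\log^5n)\bigr).$$

(II) For two matroids of rank $r$ on $m$ elements, the number of different weights of $k$-optimal common bases is at most
$$\exp\bigl(O(r\,m^{1/3}k^{-2/3}\log^{7/2}m)\bigr).$$

(Proof) If $k$ is at least the rank, there is only one weight. Otherwise fix $k$ and $m$, taking $m=n^2$ in (I). Let $N(r)$ be the largest number of weights in question, over instances of the respective type with rank at most $r$ and at most $m$ elements.

We shall find a number $\Lambda$, depending only on $k$ and $m$, such that whenever $N(r)>1$,
$$N(r)\le2^{\Lambda\sigma}N(r_0)N(r_1)\tag{5.1}$$
for some $r_0,r_1\ge\sigma\ge1$ with $r_0+r_1\le r$. Since $r_0\log r_0+r_1\log r_1\le r\log r-\sigma$, induction then gives $\log N(r)\le\Lambda r\log r$.

In both parts, $\mathcal F$ contains one $k$-optimal common base of each weight in an extremal instance.

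(I) Take $q=2L$. We may assume $\omega=k/(24L^2)\ge2$, as otherwise the bound $n!$ suffices. Apply Lemma 4.2 to the heaviest member $B$ of $\mathcal F$.

For $B'\in\mathcal F$, the elements of $B'-B$ label disjoint cycles of $H$. By (4.2) their total cost is at most $s(B)$. At most $2|R|$ of their arcs touch $R$. Along any other arc, $\psi$ increases only if the arc goes from $B^0$ to $B^1$, and then (4.3) gives $\omega\le2c/\tau$. So the increases of $\psi$ along these cycles add up to at most
$$2|R|+2s(B)/\tau\le34L\sigma.$$

Choose $\theta$ uniformly in $[0,\omega)$, and divide $B$ into $\{\psi\le\theta\}$ and $\{\psi>\theta\}$. Their sizes $r_0,r_1$ are at least $\sigma$, and their ends divide the vertices of $G$ into two sides. A cycle crosses equally often in both directions. Hence the expected number of arcs of $B'$ joining the two sides is at most $68L\sigma/\omega$. For some $\theta$, at least half of $\mathcal F$ has at most $136L\sigma/\omega=O(L^3\sigma/k)$ such arcs.

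There are $2^{O(L^4\sigma/k)}$ possible sets of these joining arcs. Once the set is fixed, the rest of $B'$ consists of $k$-optimal perfect matchings of two fixed graphs, of ranks at most $r_0$ and $r_1$. Their two weights determine $w(B')$. As $\sigma\ge k/32$ absorbs the factor 2, we obtain (5.1) with $\Lambda=O(L^4/k)$.

(II) Take $q=\lfloor(k^2/m)^{1/3}\rfloor$. If $q<2L$, the bound $m^r$ suffices. Since $\omega\ge(km)^{1/3}/(12L)$, we may also assume $\omega\ge2$, small values of $m$ being absorbed in the constant.

Discard the optimal member of $\mathcal F$, and apply Lemma 4.2 to each of the others. Keep a largest group with the same $\sigma$, and within it a largest group with the same set $R$. So far we have lost a factor $2^{O(L+L^2\sigma/q)}$.

Order the remaining members by increasing weight. Regard each as a base of $M_1\oplus M_2$ on two copies of $E$, and give it the function $4(p_1,p_2)/(\omega\tau)$ formed from its own $p_1,p_2,\tau$. By (4.2) and (4.4), Lemma 2.2 applies with
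$$\delta=64L\sigma/\omega=768L^2q\sigma/k\ge1.$$
We get a subfamily $\mathcal F'$, a member $B$ and a number $\theta$ such that, for $i=1,2$, all members of $\mathcal F'$ are $h_i$-minimum in $M_i$. Here $h_i=\lfloor4p_i/(\omega\tau)+\theta\rfloor$ is formed from the data of $B$. Since $\sigma\ge k/32$, the logarithm of the further loss is $O(L^{5/2}\sigma\sqrt{mq}/k)$.

Let $N_i$ be the matroid of $h_i$-minimum bases of $M_i$, with $R$ contracted. Adding $R$ to a common base of $N_1,N_2$ gives one of $M_1,M_2$. So the members of $\mathcal F'$, less $R$, are $k$-optimal common bases of $N_1,N_2$.

An exchange in $N_i$ involves two elements with equal $h_i$. Therefore each arc of the auxiliary graph of $B-R$ for $N_1,N_2$ is an arc of $H$ of cost less than $\omega\tau/2$. By (4.3), none goes from $B^0$ to $B^1$.

Let $E^0$ consist of $B^0$ and those $v\notin B$ whose fundamental circuit in $N_1$ meets $B^0$. Let $E^1=E-R-E^0$. Then $B^1$ spans $E^1$ in $N_1$. As no arc goes from $B^0$ to $B^1$, the set $B^0$ spans $E^0$ in $N_2$. So a common base has at most $|B^j|$ elements in $E^j$ for $j=0,1$, and hence exactly that many.

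It follows that the common bases of $N_1,N_2$ are precisely the unions of a common base of $(N_1/E^1,\,N_2|E^0)$ and one of $(N_1|E^1,\,N_2/E^0)$. Both parts of a $k$-optimal union are $k$-optimal. Thus $|\mathcal F'|\le N(|B^0|)N(|B^1|)$, and (5.1) holds with
$$\Lambda=O\bigl(L/k+L^2/q+L^{5/2}\sqrt{mq}/k\bigr)=O(L^{5/2}m^{1/3}k^{-2/3}).$$
Q.E.D.

### 6. The Number of Iterations of the Primal Algorithm

We first show that a cycle leading to a $k$-optimal solution is made of shortest walks.

**Lemma 6.1:** Suppose that an iteration cancels a cycle $Z$ of $\bar G_B$ and reaches a $k$-optimal solution $B'$. Then every subpath $P$ of $Z$ with at most $k$ arcs has minimum length among the walks with the same ends and the same number of arcs.

(Proof) Suppose that $P$ can be replaced by a shorter such walk $P'$. The result is a negative closed walk with as many arcs as $Z$. It is a cycle, since otherwise it would contain a negative cycle with fewer arcs. By (F1), cancelling it gives a solution $B''$ lighter than $B'$. The two solutions differ only in elements met by $P$ or $P'$, so $|B'-B''|\le k$. This is a contradiction. Q.E.D.

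Fix integers $k\le m$ and $K$. Call an iteration *short* if its cycle has at most $4k+2$ arcs. Call any other iteration *medium* if its cycle has at most $K$ arcs, and *long* otherwise. A *block* is a sequence of $2^k+1$ consecutive iterations.

Let $N_k$ be an upper bound, valid for all weights, on the number of different weights of $k$-optimal solutions in any instance obtained by prescribing some arcs to be used or unused.

**Lemma 6.2:** Let the weights be $\phi$-smooth. The probability that some execution has a block with no long iteration and with total gain at most $\varepsilon$ is at most $Q\phi\varepsilon$, where
$$Q=N_k^{1/k}\,m^{O(k+K/k)}.$$

(Proof) The gain of a short iteration is $|w\cdot z|$ for a nonzero $z\in\{0,\pm1\}^A$ with at most $4k+2$ nonzero entries. The probability that one of these numbers is at most $\varepsilon$ is at most $m^{O(k)}\phi\varepsilon$. It remains to treat blocks of medium iterations. We may assume that the weights are linearly independent over the rationals, and we identify solutions with their incidence vectors.

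Let $B_0,\dots,B_{2^k}$ be the solutions at which the iterations of such a block begin. They are distinct, and they are $k$-optimal by (3.1). An affine space of dimension $d$ contains at most $2^d$ zero-one vectors. So the affine hull of $B_0,\dots,B_i$ grows at least $k$ times as $i$ increases. Let $i_1<\dots<i_k$ be the first indices at which it grows, and put $z_j=B_{i_j}-B_{i_j-1}$.

The vectors $z_j$ are linearly independent, and $|w\cdot z_j|\le\varepsilon$. Choose $J\subseteq A$ with $|J|=k$ such that their restrictions to $J$ are still independent.

Now fix $J$ and the weights outside $J$. We list all possible tuples $(z_1,\dots,z_k)$ without looking at the weights on $J$.

1. There are $2^k$ choices of $B_0\cap J$. Given this set, $B_0$ is $k$-optimal among the solutions agreeing with it on $J$. That condition involves only weights outside $J$, so at most $N_k$ choices of $B_0$ remain.

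2. Suppose that $B_0,z_1,\dots,z_{j-1}$ are known. The solution $B=B_{i_j-1}$ lies in $B_0+\operatorname{span}(z_1,\dots,z_{j-1})$. It is therefore determined by $B\cap J$, for which there are $2^k$ choices.

3. Divide the cycle cancelled at $B$ into $O(k+K/k)$ pieces. Each piece is either a single arc coming from $J$, or a path of at most $k$ arcs none of which comes from $J$. Specify the arcs from $J$, and the ends and numbers of arcs of the other pieces. There are $m^{O(k+K/k)}$ choices. By Lemma 6.1, each of the other pieces is a shortest walk with these data that avoids the arcs from $J$. Its length is thus known. By rational independence, so is its contribution to $z_j$. Hence $z_j$ is determined.

The list has at most $N_k\,m^{O(k^2+K)}$ tuples. For each admissible one, the restrictions to $J$ form a nonsingular integer matrix, whose determinant has absolute value at least 1. The conditional probability that $|w\cdot z_j|\le\varepsilon$ for all $j$ is therefore at most $(2\phi\varepsilon)^k$.

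Summing over the list and over $J$ gives a bound $(Q'\phi\varepsilon)^k$, with $Q'$ of the stated form. A probability bounded by $x^k$ is also bounded by $x$. Q.E.D.

**Theorem 6.1:** Let the weights be $\phi$-smooth. Then, for arbitrary matroids,
$$\mathbf E\,I(w)\le\phi\,m^{O(\sqrt r)},$$
and, in the ordinary problem,
$$\mathbf E\,I(w)\le\phi\exp\bigl(O(n^{1/3}\log^{7/3}n)\bigr).$$

(Proof) Let $g$ be the least gain of a block without a long iteration, over all executions, with $g=\infty$ if there is none. Divide an execution into disjoint blocks and a remainder. There are at most $2^m$ solutions, and their weights lie in $[0,r]$. So the number of blocks without a long iteration is at most $Y=\min(\lfloor r/g\rfloor,2^m)$. By Lemma 6.2,
$$\mathbf E\,Y=\sum_{i=1}^{2^m}\Pr(g\le r/i)\le Q\phi\,r(m+1).$$
If no execution has more than $D$ long iterations, it follows that
$$\mathbf E\,I(w)\le(2^k+1)\bigl(Q\phi\,r(m+1)+D+1\bigr).\tag{6.1}$$

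For arbitrary matroids take $k=\lceil\sqrt r\rceil$, $K=4r+4$ and $N_k=m^r$. Then $D=0$ and $Q=m^{O(\sqrt r)}$. Since $\phi\ge1$, the first bound follows.

In the ordinary problem take $K=4k^2+2$. Prescribing arcs leaves an ordinary problem, so Theorem 5.1(I) gives $N_k^{1/k}\le\exp(O(nk^{-2}\log^5n))$. By (3.1), long iterations begin at $k^2$-optimal solutions, and these have distinct weights along an execution. So $D$ obeys the same bound. Thus (6.1) is at most
$$\phi\exp\bigl(O(k\log n+nk^{-2}\log^5n)\bigr).$$
Take $k=\min(n,\lceil n^{1/3}\log^{4/3}n\rceil)$. Q.E.D.

For the lower bound we quote the following result of Lueker [12].

**Lemma 6.3:** There is a constant $C$ with the following property. Let $0<\varepsilon<1$, and take at least $C\log(2/\varepsilon)$ independent variables uniform on $[-1,1]$. With probability at least $1-\varepsilon$, every number in $[-1/2,1/2]$ is within $\varepsilon$ of a subset sum of these variables.

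**Theorem 6.2:** The following hold for the ordinary problem, on graphs with $O(n)$ arcs.

(I) For every even $n$ there are a graph and weights with $I(w)\ge2^{n/2+2}-7$.

(II) For every $n$ there is a graph on which independent weights uniform on $[0,1]$ give $I(w)\ge\exp(\Omega(n^{1/3}))$, with probability tending to 1 as $n\to\infty$.

(Proof) (I) Write $n=2\rho+2$. Let $V_1$ and $V_2$ both be copies of $\{x_0,\dots,x_{\rho+1},y_0,\dots,y_{\rho-1}\}$, so that solutions are permutations. We write them in cycle notation.

Put $T_\rho=1$ and $T_i=2T_{i+1}+7$. Every arc $vv$ has weight 0. For $0\le i\le\rho$, the arc $x_ix_{i+1}$ has weight 0 and the arc $x_{i+1}x_i$ has weight $T_i$. For each $i<\rho$, write $a,b,c,d$ for $x_i,x_{i+1},x_{i+2},y_i$ and $T$ for $T_{i+1}$, and add the following arcs.

| arc | $ca$ | $cd$ | $da$ | $ad$ | $bd$ | $db$ | $dc$ |
|---|---|---|---|---|---|---|---|
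| weight | $2T+6$ | $2T+5$ | $0$ | $T+4$ | $T+3$ | $-1$ | $-T-2$ |

We claim that $(x_i\,x_{i+1})$ can be led to the identity by exchanges of two arcs, each gaining exactly 1, without moving any $x_j$ or $y_j$ with $j<i$. For $i=\rho$ one exchange suffices. For $i<\rho$ use
$$(ab)\to(abc)\to(abcd)\to(ad)(bc)\Rightarrow(ad)\to(abd)\to(bd)\to(bdc)\to(bc)\Rightarrow\mathrm{id},$$
where $\Rightarrow$ is the sequence for $i+1$. The weights of the displayed permutations are
$$2T+7,\ 2T+6,\ 2T+5,\ 2T+4,\ T+4,\ T+3,\ T+2,\ T+1,\ T,\ 0.$$
Each exchange cancels a cycle with four arcs, and no cycle has fewer. So we have an execution with $T_0=2^{\rho+3}-7$ iterations.

(II) Let $G_0$ and $w_0$ be the graph and weights of (I). Let $\ell$ be an even integer, a sufficiently large constant multiple of $\rho$. In describing the new graph we ignore directions.

Replace each arc $e=uv$ of $G_0$ as follows. Take vertices $u=u_1,v_1,u_2,\dots,u_\ell,v_\ell=v$, and join each $v_i$ with $i<\ell$ to $u_{i+1}$ by an arc. Join $u_i$ to $v_i$ by two new paths of three arcs, called *routes*. Join the two inner vertices of each route by a new path of $16\ell+1$ arcs, called its *ear*. The resulting graph is bipartite and has $O(\rho^3)$ vertices and arcs.

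Select one route from each pair. For an unselected route, match its ear perfectly, including the two ends. For a selected route, match the interior of its ear. The selected routes for $e$ and the arcs $v_iu_{i+1}$ form a path $P_e$ of $4\ell-1$ arcs.

A solution of $G_0$ now lifts to the new graph: take the odd-numbered arcs of $P_e$ if $e$ is used, and the even-numbered arcs otherwise. Up to a constant, the weight of the lift is the sum of $\hat w(e)$ over the arcs used, where $\hat w(e)$ is the alternating sum of the weights along $P_e$.

An alternating cycle that visits an inner vertex of an unselected route must traverse its ear. So every alternating cycle either contains a whole ear or is a union of at least four paths $P_e$. The lifts of the exchanges of (I) have $4(4\ell-1)$ arcs, and no cycle has fewer. They are all negative provided that
$$|\hat w(e)-w_0(e)/T_0|\le1/(5T_0)\quad\text{for all }e.\tag{6.2}$$

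It remains to select routes satisfying (6.2). Fix $e$, and begin with the first route of every pair. Changing the $i$th route changes $\hat w(e)$ by a number $D_i$. The $D_i$ are independent. Each is a sum of three uniform variables minus three others, so their common density is bounded below on $[-1,1]$.

For a small constant $\eta>0$, Hoeffding's inequality shows that the following hold with probability $1-e^{-\Omega(\ell)}$:

- the initial error $\hat w(e)-w_0(e)/T_0$ is at most $\eta\ell$ in absolute value;
- among $D_1,\dots,D_{\ell/2}$, at least $2\eta\ell$ lie in $[1/2,1]$ and at least $2\eta\ell$ lie in $[-1,-1/2]$.

By changing such routes one at a time, we bring the error into $[-1/2,1/2]$.

The law of $D_i$ is a mixture in which the uniform law on $[-1,1]$ has a fixed positive coefficient. So with probability $1-e^{-\Omega(\ell)}$, at least $\Omega(\ell)$ of the remaining $D_i$ are drawn independently from that uniform law. By Lemma 6.3, which covers all targets at once, the error can then be reduced to $e^{-\Omega(\ell)}$ with probability $1-e^{-\Omega(\ell)}$.

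There are $O(\rho)$ arcs $e$, and $T_0<2^{\rho+3}$. So for $\ell/\rho$ large enough, (6.2) can be achieved with probability tending to 1. The lifted sequence is then the beginning of an execution, and it has $T_0$ iterations. Finally, take $\rho=\Theta(n^{1/3})$ and add disjoint arcs to reach $n+n$ vertices. Q.E.D.

**Remark 1:** Theorem 5.1(I) is best possible up to the logarithmic factor. On a union of $\lfloor n/(k+1)\rfloor$ disjoint cycles of $2k+2$ arcs, all $2^{\lfloor n/(k+1)\rfloor}$ perfect matchings are $k$-optimal, and generic weights distinguish them. For generic weights, both parts of the theorem count the $k$-optimal solutions themselves.

**Remark 2:** By (3.1), Theorem 5.1 also bounds, for all real weights, the number of iterations that use more than $4k+2$ arcs. In the ordinary problem, for example, at most $\exp(O(\sqrt n\log^5n))$ cancelled cycles have more than $\sqrt n$ arcs. An execution of length $2^{\Omega(n)}$ therefore consists almost entirely of shorter cycles.

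**Remark 3:** Theorem 6.1 holds for every start and every way of breaking ties. Theorem 6.2 chooses both after seeing the weights, so it gives no lower bound for a start chosen independently of them. Theorem 6.1 does not cover the relaxed rule of [7, Remark 2], under which the cycle need not have the fewest arcs.

**Remark 4:** For arbitrary matroids with $m$ polynomial in $r$, the smoothed exponent lies between $1/3$ and $1/2$. We have not determined it. The proof of Theorem 6.1 would give $1/3$ if the bound of Theorem 5.1(I) held for all pairs of matroids, with $r$ in place of $n$ and any fixed power of $\log m$. Theorem 5.1(II) falls short of this, and it improves on the trivial count only when $k$ is larger than $\sqrt m$. Another use of short alternating cycles to control perfect matchings is the isolation method of [5].
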